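# Exchangeable Mixed Regression: Sharp Thresholds and an All-or-Nothing Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $n$ linear measurements comes from one of $L$ signals in $\mathbb R^p$, and that the signals have the same Gaussian prior and the same mixing proportion. Tan and Venkataramanan observed that approximate message passing (AMP) stalls in this setting. We ask when any estimator can do better, in the limit $n/p\to\delta$. For $L\ge3$ independent signals and no noise, the answer is all-or-nothing. If $\delta<L$, no estimator correlates with the difference of two signals, and a single ridge regression is asymptotically optimal. If $\delta>L$, the signals can be recovered exactly. The optimal mean-squared error thus jumps from $\sqrt{1-1/L}$ to zero.

We also give a closed-form sampling ratio $\delta_c$ above which a spectral method, applied to ridge residuals, tells the signals apart. We prove that $\delta_c$ is the information-theoretic threshold at every noise level if and only if $L=2$, or $L=3$ and the signals are not positively correlated. Once the noise exceeds an absolute constant, it is the threshold for every $L$.

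**Keywords:** Mixed Linear Regression, All-or-Nothing Transition, State Evolution, Cavity Method, Spectral Estimator

## 1 Introduction

In mixed linear regression (MLR), a signal matrix $B=(\beta^{(1)},\dots,\beta^{(L)})\in\mathbb R^{p\times L}$ is observed through
$$Y_i=\langle X_i,\beta^{(c_i)}\rangle+\epsilon_i,\qquad i\in[n].\tag{1}$$
The features $X_i\in\mathbb R^p$ are known, while the labels $c_i\in[L]$ and the noise variables $\epsilon_i$ are hidden. We call the mixture *exchangeable* if the labels are uniform and the prior is invariant under permutations of the signals. The average of the signals is then easy to estimate with positive correlation. The difficulty lies in their differences.

### 1.1 Approximate Message Passing for Exchangeable Signals

Tan and Venkataramanan (2023) developed an AMP algorithm for (1) and characterized it by state evolution. In their Section 4.2 they ran it on three independent Gaussian signals without noise. It performs well when the signals differ in prior mean or in proportion. When they differ in neither, more samples bring little improvement.

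State evolution describes only the algorithm, so it does not say whether this plateau is also a limit of the data. There is reason to expect that it is not. With labels, the optimal error is $1-n/(Lp)$, which vanishes as $n$ approaches $Lp$. Slightly more than $Lp$ samples determine the signals even without labels. We show that the plateau is nevertheless optimal all the way up to $n=Lp$, provided that $L\ge3$.

### 1.2 Main Contributions

Our main result (Theorem 2) gives conditions under which no estimator can tell the signals apart or improve on ridge regression. Theorem 5 gives matching estimators. Together they locate the information-theoretic threshold exactly in three regimes:

- **No noise, $L\ge3$, nonnegative correlation.** The threshold is $\delta=L$, and the transition is all-or-nothing.
- **Any noise, with $L=2$, or with $L=3$ and nonpositive correlation.** The threshold is the number $\delta_c$ in (4), and it is attained in polynomial time. In all other cases this statement fails at zero noise.
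- **Noise level $\sigma\ge2$, any $L$, any correlation.** The threshold is again $\delta_c$.

The experiment of Tan and Venkataramanan lies in the intersection of the first two regimes, where $\delta_c=L=3$.

**Technical Ideas.** A cavity argument shows that the limiting Bayes error matrix is a fixed point of state evolution. The argument covers noiseless observations, because the part of each signal that lies outside the span of its own features acts as smoothing noise. Monotonicity reduces the search for fixed points to permutation-symmetric ones. The main step is to exclude all of these except the ridge fixed point. This rests on global bounds for the Fisher information of a Gaussian mixture with random centers (Lemma 7).

Several tools are borrowed. Revealing a little extra information to concentrate the posterior is the pinning method of Montanari (2008) and Coja-Oghlan et al. (2018). The cavity computation goes back to Mézard (1989), and the projection central limit argument to Diaconis and Freedman (1984). Our spectral preprocessing has the form used by Luo et al. (2019) and Maillard et al. (2022). We analyze it by leave-one-out, in the style of El Karoui et al. (2013).

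### 1.3 Other Related Work

**Mixed linear regression.** The identifiability limit $n\approx Lp$ is well known (see Zilber and Nadler, 2023), but it says nothing about partial recovery. The case $\beta^{(1)}=-\beta^{(2)}$ is phase retrieval, whose thresholds were found by Mondelli and Montanari (2019) and Barbier et al. (2019). Spectral estimators were analyzed for mixtures by Zhang et al. (2022), and for multi-index models by Kovačević et al. (2025) and Krzakala et al. (2026). For independent signals, the optimal spectral threshold of Kovačević et al. evaluates to $L^2(1+\sigma^2)^2/2$, which is strictly larger than $\delta_c$. Yi et al. (2016) and Cao et al. (2026) give polynomial-time exact recovery, without sharp constants.

**Specialization.** Telling exchangeable signals apart is called specialization in the literature on committee machines. Aubin et al. (2018) give a replica formula for multi-index models, as a variational problem over $L\times L$ matrices. It requires added noise when the outputs are continuous. For $\sigma>0$, our Proposition 3 is close in content to that formula, and the new step is the classification of fixed points. Defilippis et al. (2026) study specialization in wide committee machines, and Troiani et al. (2024) study AMP thresholds with side information. The term all-or-nothing is from Reeves et al. (2019), who considered regression with sublinear sparsity.

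## 2 Preliminaries

**Notation.** We write $e_1,\dots,e_L$ for the standard basis of $\mathbb R^L$, and set $P_1=\mathbf 1\mathbf 1^\top/L$ and $P_0=I-P_1$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\phi$ is the standard Gaussian density. Limits of random quantities are in probability. Throughout,
$$r=\delta/L,\qquad \theta=1-1/L,\qquad \nu=L(\theta+\sigma^2).$$

**Separation.** The signals are *separable* at sampling ratio $\delta$ if there are a unit-vector estimator $\hat u$ and a constant $c>0$ with $\mathbb P(\|P_0B^\top\hat u\|^2\ge cp)\to1$. In words, $\hat u$ correlates with the difference of two signals. Let $\delta_{\rm IT}$ be the infimum of such $\delta$.

### 2.1 Model Assumptions

We take $X_i\sim\mathcal N(0,I_p/p)$, $c_i$ uniform on $[L]$, and $\epsilon_i\sim\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. The rows of $B$ are $\mathcal N(0,\Lambda)$, where
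$$\Lambda=\gamma P_1+P_0,\qquad \gamma>0.$$
All these variables are independent. The parameters $L\ge2$, $\gamma$ and $\sigma$ are fixed and known, and $n/p\to\delta\in(0,\infty)$.

Up to scaling, this covers every nondegenerate centered Gaussian prior with exchangeable signals and i.i.d. rows. Pairwise correlation $\rho$ corresponds to $\gamma=(1+(L-1)\rho)/(1-\rho)$, so the signals are independent when $\gamma=1$. Tan and Venkataramanan use feature variance $1/n$, which only rescales $\sigma$.

## 3 Thresholds for Exchangeable Mixtures

**Ridge regression.** Let $X\in\mathbb R^{n\times p}$ have rows $X_i^\top$, and set
$$\hat\beta^{\rm R}=\big(X^\top X+(\nu/\gamma)I\big)^{-1}X^\top Y.$$
Let $v_0=v_0(\delta)$ be the unique positive solution of
$$a(v_0)+\frac{\theta}{v_0}=1,\qquad\text{where }\ a(v):=\frac{\sigma^2}{v}+\frac{\gamma}{L(v+\gamma r)}.\tag{2}$$
For $\gamma=1$ and $\sigma=0$, this equation reads
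$$v_0^2=\theta r+(1-r)v_0.\tag{3}$$

**Lemma 1.** *For every $l$, we have $\|\hat\beta^{\rm R}-\beta^{(l)}\|^2/p\to v_0-\sigma^2$. Moreover, $\langle\hat\beta^{\rm R},\beta^{(l)}\rangle/p$ has a limit that does not depend on $l$.*

The proof is in Appendix A. Define
$$\delta_c=\frac18\left(\nu-\frac2\gamma+\sqrt{\Big(\nu+\frac2\gamma\Big)^2+8}\right)^2.\tag{4}$$
By (2), $w:=Lv_0$ is decreasing in $\delta$ and satisfies $w=\nu+\gamma w/(w+\gamma\delta)$. Substituting $\delta=w^2/2$ gives $(w-\nu)(w+2/\gamma)=2$, whose positive root is $\sqrt{2\delta_c}$. Hence
$$\delta\le\delta_c\iff 2\delta\le w^2\iff v_0^2/r\ge2/L.\tag{5}$$
The same quadratic shows that $\delta_c>\nu^2/2$, and that $\delta_c$ is strictly increasing in $\gamma$.

**State evolution.** For $0\prec V\preceq\Lambda$, take $\omega\sim\mathcal N(0,\Lambda-V)$ and $Z\mid\omega\sim\mathcal N(\omega,V)$. Let $\bar Y=Z_c+\epsilon$, with an independent uniform label $c$ and independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$. Define
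$$S=e_c\,\frac{\bar Y-\omega_c}{V_{cc}+\sigma^2},\qquad g_V(\omega,\bar Y)=\mathbb E[S\mid\omega,\bar Y],\qquad F(V)=\mathbb E[g_Vg_V^\top].\tag{6}$$
Then $\mathbb E[Z\mid\omega,\bar Y]=\omega+Vg_V$, so $g_V$ is the optimal output function in Proposition 2 of Tan and Venkataramanan (2023). With their optimal functions, the error covariance of AMP evolves by
$$\Phi(V)=\big(\Lambda^{-1}+\delta F(V)\big)^{-1}.$$
One fixed point of $\Phi$ is
$$V_0=\frac{\gamma v_0}{v_0+\gamma r}P_1+P_0 .$$
Its diagonal entries equal $v_0-\sigma^2$. The recursion started from the uninformative point $V=\Lambda$ converges to $V_0$ (see Section 5.3). The AMP plateau is therefore the error of ridge regression.

**Main result.**

**Theorem 2.** *Assume one of the following:*

**(a)** $L\ge3$, $\gamma\ge1$ *and* $\delta<L$;

**(b)** $\delta<\delta_c$, *and either* $L=2$, *or* $L=3$ *and* $\gamma\le1$;

**(c)** $\delta<\delta_c$ *and* $\sigma\ge2$.

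*Then every unit-vector estimator $\hat u$ and every estimator $\hat\beta\in\mathbb R^p$ satisfy*
$$\frac{\|P_0B^\top\hat u\|^2}{p}\to0,\qquad \min_{l\in[L]}\frac{\|\hat\beta-\beta^{(l)}\|^2}{p}\ge v_0-\sigma^2-o_P(1).$$
*This remains true if the estimators also receive $k=o(p)$ additional labelled observations of each signal.*

The theorem follows from two propositions.

**Proposition 3.** *Suppose that $\sigma>0$ or $\delta<L$. The data in Theorem 2 can be enlarged by $O(\sqrt p)$ observations to a set $\mathcal D$ with the following properties, where $\hat B=\mathbb E[B\mid\mathcal D]$.*

1. *For every $l$, we have $\mathbb E\|\mathrm{Cov}(\beta^{(l)}\mid\mathcal D)\|=O(p^{3/4})$.*
2. *Every subsequential limit in distribution of $\Lambda-\hat B^\top\hat B/p$ is supported on fixed points of $\Phi$.*

**Proposition 4.** *Under any of* (a)–(c), *the only fixed point of $\Phi$ is $V_0$.*

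Each of (a)–(c) implies the hypothesis of Proposition 3. Indeed, in case (b) with $\sigma=0$, formula (4) gives $\delta_c\le L$.

### 3.1 Attaining the Thresholds

Suppose that $\delta>\delta_c$. Reserve $n'=\lfloor\varepsilon_0p\rfloor$ observations, where $0<\varepsilon_0<\delta-\delta_c$. In the algorithm and its analysis, $X,Y,\delta,v_0,w$ refer to the remaining observations, and $\sum'$ runs over the reserved ones. Set
$$H(x)=\frac{x^2-1}{w},\qquad T(x)=\frac{H(x)}{1+H(x)},\qquad J(y)=1-e^{(\gamma+\nu)/(2L)}\cos y .$$
Since $w>\nu\ge1$, the function $T$ is bounded, Lipschitz and less than 1.

**Algorithm 1** (spectral method on ridge residuals, with window $\varepsilon>0$).

1. Compute the scaled residuals $R=(L\sqrt{v_0}/\nu)(Y-X\hat\beta^{\rm R})$.
2. Form $D=\sum_iT(R_i)X_iX_i^\top$. Let $\Pi$ be its spectral projection for $[1-\varepsilon,1+\varepsilon]$.
3. Form $W=\frac{Lp}{n'}\sum'J(Y_i)X_iX_i^\top$ and $\bar b=\frac p{n'}\sum'Y_iX_i$.
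4. Output a top unit eigenvector $\hat u$ of $\Pi(W-L\bar b\bar b^\top/p)\Pi$.

**Theorem 5.**

1. *If $\delta>\delta_c$ and $\varepsilon$ is a small enough constant, the output of Algorithm 1 satisfies $\|P_0B^\top\hat u\|^2/p\to\varrho$ for a constant $\varrho>0$.*
2. *If $\sigma=0$ and $\delta>L$, then with probability tending to one, the signals are exactly the vectors that fit at least $p+1$ observations.*

Part 2 is the familiar identifiability statement, and it does not give an efficient algorithm.

**Corollary 6.**

1. *If $\sigma=0$, $L\ge3$ and $\gamma\ge1$, then $\delta_{\rm IT}=L$. Up to relabelling of the signals, the optimal limiting error is $v_0$ for $\delta<L$ and zero for $\delta>L$.*
2. *We have $\delta_{\rm IT}=\delta_c$ for all $\sigma\ge0$ if and only if $L=2$, or $L=3$ and $\gamma\le1$.*
3. *If $\sigma\ge2$, then $\delta_{\rm IT}=\delta_c$ for all $L$ and $\gamma$.*

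*Proof.* Only the necessity in part 2 needs comment. Take $\sigma=0$, so that $\delta_{\rm IT}\le L$. For $L\ge4$ we have $\delta_c>(L-1)^2/2>L$. For $L=3$, we have $\delta_c=3$ at $\gamma=1$, and hence $\delta_c>3$ for $\gamma>1$. $\square$

## 4 Examples

The table evaluates the thresholds for independent signals without noise.

| $L$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\delta_{\rm IT}$ | $(9-\sqrt{17})/4\approx1.219$ | 3 | 4 | 5 |
| $\delta_c$ (Algorithm 1) | $1.219$ | 3 | 5.686 | 9.317 |
| Best spectral estimator with weights depending only on $Y_i$ | 2 | 4.5 | 8 | 12.5 |

**Two signals.** Without noise, the threshold increases from $1/2$ to $2$ as the correlation goes from $-1$ to $1$. The lower endpoint is the weak recovery threshold of real phase retrieval. Separation therefore always begins strictly below $\delta=2$.

**Three signals.** Consider the experiment described in Section 1.1. For $\delta<3$, the best squared correlation with a signal is $1-v_0$, which rises only to $1-\sqrt{2/3}\approx0.18$. For $\delta>3$, exact recovery is possible, and separation is possible in polynomial time.

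**Many signals.** For independent signals, the threshold is $L$ without noise and is asymptotic to $L^2(1+\sigma^2)^2/2$ when $\sigma\ge2$. We do not determine it for $L\ge4$ and $0<\sigma<2$, and the constant 2 has not been optimized. We also prove no computational lower bound for $L<\delta<\delta_c$.

## 5 Proofs and Derivations

### 5.1 Proof of Theorem 2

Let $\Delta=B-\hat B$, with columns $\Delta^{(l)}$. Part 1 of Proposition 3 gives
$$\Delta^\top u=o_P(\sqrt p)\quad\text{for every }\mathcal D\text{-measurable unit vector }u.\tag{7}$$
In particular, $\hat B^\top\Delta=o_P(p)$, so
$$\Delta^\top\Delta/p=\Lambda-\hat B^\top\hat B/p+o_P(1).\tag{8}$$
By Propositions 3 and 4, the right side converges to $V_0$. Since $P_0(\Lambda-V_0)P_0=0$, we have $\|\hat BP_0\|=o_P(\sqrt p)$. Together with (7), this proves the first claim.

For the second claim, let $u$ be a unit vector along $\hat\beta-\hat Be_l$. Then
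$$\|\hat\beta-\beta^{(l)}\|^2\ge\|\Delta^{(l)}\|^2-\langle u,\Delta^{(l)}\rangle^2=p\,(v_0-\sigma^2+o_P(1)).\qquad\square$$

### 5.2 Proof of Proposition 3

**Step 1: Pinning.** Let $\mathcal D_j$ consist of $n+j$ unlabelled observations and $k+j$ labelled observations of each signal. The error $\mathbb E\|B-\mathbb E[B\mid\mathcal D_j]\|_F^2$ is decreasing in $j$ and is at most $p\,\mathrm{Tr}\Lambda$. So for some deterministic $j\le\sqrt p$, it drops by $O(\sqrt p)$ between $j$ and $j+1$. Take $\mathcal D=\mathcal D_j$.

Let $\Sigma_l=\mathrm{Cov}(\beta^{(l)}\mid\mathcal D)$. One more observation of $\beta^{(l)}$, with feature vector $x$, lowers the error by at least the gain of the best linear update. This gain is
$$\mathbb E\frac{\|\Sigma_lx\|^2}{x^\top\Sigma_lx+\sigma^2}\ \ge\ \frac{(\mathbb E\|\Sigma_lx\|)^2}{\Lambda_{ll}+\sigma^2}\ \ge\ \frac{2\,(\mathbb E\|\Sigma_l\|)^2}{\pi p\,(\Lambda_{ll}+\sigma^2)}.$$
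This proves part 1, and hence (7) and (8). If $\Delta'$ is an independent copy of $\Delta$ given $\mathcal D$, then also
$$\Delta^\top\Delta'=o_P(p),\tag{9}$$
because its entries have conditional second moments $\mathrm{Tr}(\Sigma_l\Sigma_{l'})\le\|\Sigma_l\|\mathrm{Tr}\Sigma_{l'}$.

Let $N=n+j+1$, and let $\mathcal D^+$ be $\mathcal D$ together with the unlabelled observation $(X_N,Y_N)$. Put $\hat B^+=\mathbb E[B\mid\mathcal D^+]$. By the choice of $j$,
$$\mathbb E\|\hat B^+-\hat B\|_F^2=O(\sqrt p).\tag{10}$$

**Step 2: A local limit theorem.** Put
$$\mathcal F=\sigma(\mathcal D,X_N),\qquad Z=B^\top X_N,\qquad \omega=\hat B^\top X_N,\qquad \tilde V=\Lambda-\hat B^\top\hat B/p .$$
For fixed $t\in\mathbb R^L$, let $\chi(t)=\mathbb E[e^{\mathrm it^\top(Z-\omega)}\mid\mathcal F]$. Integrating over $X_N$ gives
$$\mathbb E[\chi(t)\mid\mathcal D]=\mathbb E\big[e^{-\|\Delta t\|^2/2p}\mid\mathcal D\big],\qquad \mathbb E[|\chi(t)|^2\mid\mathcal D]=\mathbb E\big[e^{-\|(\Delta-\Delta')t\|^2/2p}\mid\mathcal D\big].$$
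By (8) and (9), the conditional variance vanishes, and $\chi(t)=e^{-t^\top\tilde Vt/2}+o_P(1)$.

Given $\mathcal F$ and all the labels, $Z$ is Gaussian. We claim that its covariance dominates $2\tau I$ with probability tending to one, for some constant $\tau>0$.

- If $\sigma>0$, the posterior precision of $B$ given the labels has norm at most $\|\Lambda^{-1}\|+\|X_{\mathcal D}\|^2/\sigma^2$. Here $X_{\mathcal D}$ is the feature matrix of $\mathcal D$, whose norm is bounded with probability tending to one.
- If $\sigma=0$, let $\gamma_0=\min(1,\gamma)$. Write $B=\sqrt{\gamma_0}B'+B''$ with independent Gaussian terms and $B'$ standard. Revealing $B''$ lowers the covariance to $\gamma_0\,\mathrm{diag}(d_l^2)$, where $d_l$ is the distance from $X_N$ to the span of the features in $\mathcal D$ with label $l$. We have $d_l^2\to1-r>0$.

Restricting to this event removes conditional mass $o_P(1)$. What remains is a sub-probability law whose characteristic function is bounded in modulus by $e^{-\tau\|t\|^2}$. Comparison with $\chi$ gives $\tilde V\succeq(2\tau-o_P(1))I$. Define $V=\tilde V$ if $\tilde V\succeq\tau I$, and $V=\Lambda$ otherwise.

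By Fourier inversion and dominated convergence, the density of the restricted law is uniformly within $o_P(1)$ of the $\mathcal N(0,V)$ density. These Gaussian laws form a tight family, so the approximation also holds in total variation. We can therefore construct $Z'$, independently of $(c_N,\epsilon_N)$, such that
$$Z'\mid\mathcal F\sim\mathcal N(\omega,V),\qquad \mathbb P(Z'\ne Z)\to0.$$

Let $Y'=Z'_{c_N}+\epsilon_N$ and $\psi(y)=\omega+Vg_V(\omega,y)$, so that $\psi(Y')=\mathbb E[Z'\mid\mathcal F,Y']$. Both $\psi$ and $\psi'$ are bounded by a constant times $1+y^2+\|\omega\|^2$. Let $\hat Z=(\hat B^+)^\top X_N=\mathbb E[Z\mid\mathcal F,Y_N]$. Write the unit vector along $\hat Z-\psi(Y_N)$ as $U(Y_N)$, where $U$ is an $\mathcal F$-measurable function. Then
$$\mathbb E\|\hat Z-\psi(Y_N)\|=\mathbb E\langle Z-\psi(Y_N),U(Y_N)\rangle=\mathbb E\langle Z'-\psi(Y'),U(Y')\rangle+o(1)=o(1).$$
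All moments of these variables are bounded, so
$$\hat Z-\psi(Y_N)\to0\quad\text{in }L^2.\tag{11}$$

**Step 3: The fixed-point equation.** If $\sigma=0$, let $\mathcal E$ be the event that no label occurs more than $(1+r)p/2$ times in $\mathcal D^+$. If $\sigma>0$, let $\mathcal E$ be the whole space. In both cases $\mathbb P(\mathcal E)\to1$.

Given all features and labels, the response vector $Y$ of $\mathcal D^+$ is Gaussian. Its covariance $K$ is invertible on $\mathcal E$. Let $\mu_i$ and $\tau_i$ be the mean and variance of $Y_i$ when we also condition on the other responses. Then $(K^{-1}Y)_i=(Y_i-\mu_i)/\tau_i$, and hence
$$\mathbf 1_{\mathcal E}\,\mathbb E[B\mid\mathcal D^+,\text{labels}]=\sum_iX_iG_i^\top\Lambda,\qquad G_i:=\mathbf 1_{\mathcal E}\,e_{c_i}\frac{Y_i-\mu_i}{\tau_i}.$$
We have $\mathbb E\|G_i\|^2=\mathbb E[\mathbf 1_{\mathcal E}/\tau_i]=O(1)$. For $\sigma>0$, this holds because $\tau_i\ge\sigma^2$. For $\sigma=0$, the decomposition in Step 2 shows that on $\mathcal E$, $p\tau_i/\gamma_0$ dominates a chi-squared variable with at least $(1-r)p/2$ degrees of freedom.

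Let $f$ be a bounded continuous real function, and let $V^+=\Lambda-(\hat B^+)^\top\hat B^+/p$. By the tower property,
$$\mathbb E[f(V^+)(\Lambda-V^+)]=\frac1p\sum_i\mathbb E\big[f(V^+)(\hat B^+)^\top X_iG_i^\top\big]\Lambda+o(1).$$
Each expectation in the sum is $O(1)$, so the $o(p)$ labelled observations are negligible. The unlabelled ones contribute equally, by exchangeability. Using (10) and (11), we obtain
$$\mathbb E[f(V)(\Lambda-V)]=\delta\,\mathbb E[f(V)\psi(Y_N)G_N^\top]\Lambda+o(1).$$
Let $S'$ be the variable $S$ of (6), formed from $(V,\omega,c_N,Y')$. Then
$$\begin{aligned}\mathbb E[f(V)\psi(Y_N)G_N^\top]&\overset{(a)}=\mathbb E[f(V)\mathbf 1_{\mathcal E}\,\psi'(Y_N)e_{c_N}^\top]\\&\overset{(b)}=\mathbb E[f(V)\psi'(Y')e_{c_N}^\top]+o(1)\\&\overset{(c)}=\mathbb E[f(V)\psi(Y')S'^\top]+o(1)\\&\overset{(d)}=\mathbb E[f(V)VF(V)]+o(1).\end{aligned}$$
Here (a) is Stein's lemma for $Y_N\sim\mathcal N(\mu_N,\tau_N)$, (b) uses the coupling, and (c) is Stein's lemma for $Y'$ given $(\mathcal F,c_N)$. Step (d) uses $\mathbb E[S'\mid\mathcal F]=0$, $\mathbb E[S'\mid\mathcal F,Y']=g_V$, and $\omega\mid\mathcal D\sim\mathcal N(0,\Lambda-\tilde V)$.

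The function $f$ is arbitrary, and $F$ is continuous on the compact set $\{\tau I\preceq V\preceq\Lambda\}$. So every limit law is supported on solutions of $\Lambda-V=\delta VF(V)\Lambda$. This equation is equivalent to $V=\Phi(V)$. $\square$

### 5.3 Proof of Proposition 4

**Reduction to symmetric fixed points.** Suppose that $V'\preceq V$. Couple the two models in (6) by taking $\omega'=\omega+\omega''$, with an independent $\omega''\sim\mathcal N(0,V-V')$. Gaussian conditioning gives $\mathbb E[S'\mid\omega,\bar Y,c]=S$, so $g_V=\mathbb E[g_{V'}\mid\omega,\bar Y]$. Hence $F(V)\preceq F(V')$, and $\Phi$ preserves the semidefinite order. Jensen's inequality also gives
$$F(V)\preceq\mathbb E[SS^\top]=\mathrm{diag}\Big(\frac1{L(V_{ll}+\sigma^2)}\Big).\tag{12}$$
Since $\sigma>0$ or $r<1$, it follows that $\Phi(\varepsilon I)\succeq\varepsilon I$ for small $\varepsilon$.

Any fixed point $V$ therefore satisfies $\Phi^t(\varepsilon I)\preceq V\preceq\Phi^t(\Lambda)$ for all $t$, once $\varepsilon$ is small. Both bounds converge monotonically to fixed points that are invariant under permutations. It suffices to show that $V_0$ is the only invariant fixed point.

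**Scalar equations.** Write an invariant matrix as $V=v_1P_1+(1-m)P_0$, and put
$$v=V_{ll}+\sigma^2=\sigma^2+v_1/L+\theta(1-m),\qquad s=m/v.$$
The function $g_V$ depends only on the differences $\bar Y-\omega_l$. So we may replace $\omega/\sqrt v$ by a vector $\eta$ of independent $\mathcal N(0,s)$ variables. With $u_l=y-\eta_l$ and $\phi_l=\phi(u_l)$, we obtain
$$F(V)=\frac{bP_1+\kappa P_0}{Lv},\qquad \kappa=\kappa_L(s):=\frac12\,\mathbb E\int\frac{(\phi_1u_1-\phi_2u_2)^2}{\sum_{l=1}^L\phi_l}\,dy,\tag{13}$$
where $0\le b\le1$ by (12). With $x=v+r\kappa$, the fixed-point equations are
$$v_1=\frac{\gamma v}{v+\gamma rb},\qquad 1-m=\frac vx .$$

If $m=0$, then $b=1$ and $\kappa=0$, and these equations have the unique solution $V_0$. The map $\Phi$ also preserves the condition $m=0$, so $\Phi^t(\Lambda)\to V_0$ at every $\delta$.

Suppose from now on that $m>0$. The equations give
$$a(v)+\frac\theta x\le1,\qquad r\kappa=svx.\tag{14}$$
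We contradict (14) using two lemmas. The first is proved in Section 5.4.

**Lemma 7.** *For every $s>0$ and $L\ge3$,*
$$\kappa_2(s)<\frac s{1+s},\qquad \kappa_L(s)\le\kappa_3(s)<\frac{2s}{3+2s}.\tag{15}$$
*If in addition $s<1/4$, then*
$$\frac{L\kappa_L(s)}{2s}\le1+\frac{13s/6}{1-4s}.\tag{16}$$

**Lemma 8.** *Let $v>0$, $\kappa\ge0$ and $x=v+r\kappa$ satisfy $a(v)+\theta/x\le1$. Assume that $\gamma\le1$ and $v_0^2\ge\theta r$, or that $L=2$ and $v_0^2\ge r$. Then $vx\ge v_0^2(1-\kappa)$.*

*Proof.* The claim is clear if $v\ge v_0$. Otherwise let $y=v/v_0<1$, $\xi=x/v_0$ and $\bar r=r/v_0$, so that $\kappa=(\xi-y)/\bar r$. The claim is equivalent to
$$1-\frac1\xi\ \ge\ \frac{(\bar r-1)(1-y)}{\bar r+y}.\tag{17}$$
Subtracting (2) from the hypothesis gives
$$\theta\Big(1-\frac1\xi\Big)\ge v_0\big(a(v)-a(v_0)\big)=(1-y)\left[\frac{\sigma^2}y+\frac{\gamma}{L(y+\gamma\bar r)(1+\gamma\bar r)}\right].$$
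Under the first assumption, the bracket is at least
$$\frac1{\bar r+y}\left[\sigma^2+\frac\gamma{L(1+\gamma\bar r)}\right]=\frac{v_0-\theta}{\bar r+y}\ge\frac{\theta(\bar r-1)}{\bar r+y},$$
which proves (17).

Under the second assumption, (17) is immediate if $\bar r\le1$. If $\bar r>1$, then (2) gives $\bar r\le v_0\le\sigma^2+\frac12+\frac1{2\bar r}\le\sigma^2+1$. The bracket is then at least $(\bar r-1)/y$, which again proves (17). $\square$

**Case (a).** The function $a$ is increasing in $\gamma$ and $\sigma$. So the inequality in (14) remains true with $\gamma=1$ and $\sigma=0$. For these values, (3) gives $v_0^2\ge\theta r$, because $r<1$. Lemma 8 then yields $vx\ge\theta r(1-\kappa)$. By (14),
$$\kappa\ge\theta s(1-\kappa)\ge\tfrac23s(1-\kappa),$$
which contradicts (15).

**Case (b).** By (5), we have $v_0^2\ge2r/L$. This is the assumption of Lemma 8, because $\theta=2/L$ when $L=3$. Hence $\kappa\ge(2s/L)(1-\kappa)$, which contradicts (15).

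**Case (c).** By case (b), we may assume that $L\ge3$. We have
$$\frac{\sigma^2+\theta(1-m)}v=\frac{\sigma^2}v+\frac\theta x\le\frac{\sigma^2+\theta}{v_0}.$$
The inequality is clear if $v\ge v_0$, and otherwise it follows from (2) and (14). Since $\sigma^2\ge4$, it gives $v\ge v_0(1-m/5)$. We also have $4s\le m<1$. By (14) and (5),
$$\frac{L\kappa}{2s}\ge\frac{vx}{v_0^2}\ge\frac{(1-m/5)^2}{1-m}\ge1+\frac{3m/5}{1-m}\ge1+\frac{12s/5}{1-4s}.$$
This contradicts (16), since $12/5>13/6$. $\square$

### 5.4 Proof of Lemma 7

The bound $\kappa_L\le\kappa_3$ follows by dropping terms from the denominator in (13). Using $\mathbb E\int\phi_1u_1^2\,dy=1$ and exchangeability, we get
$$1-\kappa_L=\mathbb E\int\frac{\phi_1\phi_2}{\sum_l\phi_l}\Big[\frac{L-1}2(u_1^2+u_2^2)+u_1u_2\Big]dy.$$
Center the integral at $\bar\eta=(\eta_1+\eta_2)/2$. Let $\alpha=(\eta_1-\eta_2)/2\sim\mathcal N(0,s/2)$, let $z\sim\mathcal N(0,1)$ be independent of $\eta$, and write $\ell_t=e^{tz-t^2/2}$. Then
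$$1-\kappa_L=\mathbb E\left[e^{-\alpha^2}\,\frac{Lz^2+(L-2)\alpha^2}{\sum_l\ell_{\eta_l-\bar\eta}}\right].\tag{18}$$
We will use the identities
$$\mathbb E_z[\ell_tf(z)]=\mathbb E_zf(z+t),\qquad \mathbb Ee^{-t\alpha^2}=(1+ts)^{-1/2},\qquad \mathbb E[\alpha^2e^{-t\alpha^2}]=\tfrac s2(1+ts)^{-3/2}.$$

**Two signals.** By the Cauchy–Schwarz inequality,
$$\mathbb E_z\frac{2z^2}{\ell_\alpha+\ell_{-\alpha}}\ge\frac2{\mathbb E_z[z^2(\ell_\alpha+\ell_{-\alpha})]}=\frac1{1+\alpha^2}\ge e^{-\alpha^2}.$$
Hence $1-\kappa_2\ge(1+2s)^{-1/2}>1/(1+s)$.

**Three signals.** The variable $d=\eta_3-\bar\eta\sim\mathcal N(0,3s/2)$ is independent of $\alpha$. In this paragraph, write $x=\alpha^2$ and $y=d^2$. Define
$$M_j=\mathbb E_z\big[(3z^2+x)\,z^j\,(\ell_\alpha+\ell_{-\alpha}+\ell_d)\big].$$
The Gaussian moments give
$$M_0=9+9x+3y,\qquad M_1=d\,(9+x+3y),\qquad M_2=27+39x+18y+8x^2+xy+3y^2.$$
Apply Cauchy–Schwarz with the test function $1-\lambda z$, and optimize over $\lambda$. This yields
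$$\mathbb E_z\frac{3z^2+x}{\ell_\alpha+\ell_{-\alpha}+\ell_d}\ge\frac{(3+x)^2}{M_0-M_1^2/M_2}.$$
The denominator satisfies
$$M_0-\frac{M_1^2}{M_2}=9+9x+xy\,\frac{99+23x-3y}{M_2}\le9+9x+\frac{12xy}{3+2y}.$$
For the last step, $(99+23x)(3+2y)\le12M_2$ follows by comparing coefficients and using $34xy\le96x^2+36y^2$.

Let $\Gamma=\frac{4y}{3(3+2y)}$. It is independent of $x$, and $\mathbb E\Gamma\le\frac{2s}{3(1+s)}$ by concavity. Substituting into (18) and applying Cauchy–Schwarz again,
$$1-\kappa_3\ge\mathbb E\frac{e^{-x}(1+x/3)^2}{1+x+x\Gamma}\ge\frac{\big(\mathbb E[e^{-3x/2}(1+x/3)]\big)^2}{\mathbb E[e^{-2x}(1+x+x\Gamma)]}\ge\frac{(1+2s)^{3/2}(1+\frac53s)^2}{(1+\frac32s)^3\big(1+\frac52s+\frac{s^2}{3(1+s)}\big)}.$$
Next, use the elementary bounds
$$\sqrt{1+2s}\ge\frac{1+\frac32s}{1+\frac12s},\qquad \Big(1+\frac s2\Big)\Big(1+\frac{5s}2+\frac{s^2}{3(1+s)}\Big)\le1+3s+\frac{19}{12}s^2.$$
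They give
$$\Big(1+\frac{2s}3\Big)(1-\kappa_3)\ge\frac{(1+\frac23s)(1+2s)(1+\frac53s)^2}{(1+\frac32s)^2(1+3s+\frac{19}{12}s^2)}=\frac{1+6s+13s^2+\frac{320}{27}s^3+\frac{100}{27}s^4}{1+6s+\frac{77}6s^2+\frac{23}2s^3+\frac{57}{16}s^4}.$$
The last three coefficients are larger in the numerator, so the ratio exceeds 1. This proves (15).

**Proof of (16).** The integral in (13) is unchanged by a common shift of the $\eta_l$. So we may take $\eta\sim\mathcal N(0,sP_0)$. The arithmetic-geometric mean inequality then gives
$$\frac1L\sum_l\phi_l\ge\phi(y)\,e^{-\|\eta\|^2/2L}.$$
Also,
$$\int\frac{\phi_lu_l\,\phi_{l'}u_{l'}}{\phi(y)}\,dy=(1+\eta_l\eta_{l'})e^{\eta_l\eta_{l'}}=\sum_{j\ge0}\frac{j+1}{j!}(\eta_l\eta_{l'})^j.$$
Weighting by $e^{\|\eta\|^2/2L}$ changes the law of $\eta$ to $\mathcal N(0,s'P_0)$, where $s'=s/(1-s/L)$. Writing $\mathbb E'$ for expectation under this law,
$$L\kappa_L\le(1-s/L)^{-(L-1)/2}\sum_{j\ge1}\frac{j+1}{j!}\cdot\frac12\,\mathbb E'(\eta_1^j-\eta_2^j)^2.$$
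Among $L$ exchangeable variables, the pairwise correlation is at least $-1/(L-1)$. Hence $\frac12\mathbb E'(\eta_1^j-\eta_2^j)^2\le\mathrm{Var}'(\eta_1^j)/\theta$. Here $\eta_1$ is Gaussian with variance $t=\theta s'\le s$. The series is therefore at most
$$\frac1\theta\Big(2t+3t^2+\sum_{j\ge3}\frac{(j+1)(2j-1)!!}{j!}\,t^j\Big)\le2s'\Big(1+\frac{3s/2}{1-10s/3}\Big),$$
because the coefficient of $t^3$ is 10 and the later ratios of coefficients are below $10/3$. Finally, $(1-s/L)^{(L+1)/2}\ge1-2s/3$ for $L\ge3$. Thus
$$\frac{L\kappa_L}{2s}\le\frac{1-11s/6}{(1-2s/3)(1-10s/3)}\le\frac{1-11s/6}{1-4s},$$
which is (16). $\square$

### 5.5 Proof of Theorem 5

**Proof of part 1.** Let $u$ be the unit vector along $\beta^{(1)}-\beta^{(2)}$, and put $\zeta=\sqrt p\,Xu$. Let $t_l=\langle\beta^{(l)},u\rangle/\sqrt p$. Then $t=\bar t+O_P(p^{-1/2})$, where $\bar t=(e_1-e_2)/\sqrt2$. With $A=L(\gamma XX^\top+\nu I)^{-1}$, we have $R=\sqrt{v_0}\,AY$. A superscript $-i$ means that observation $i$ is left out.

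*Step 1: The law of the residuals.* Block inversion gives
$$(AY)_i=A_{ii}\big(Y_i-\langle X_i,\hat\beta^{{\rm R},-i}\rangle\big),$$
and $A_{ii}\to1/v_0$ by Appendix A. Removing a second observation changes $\hat\beta^{{\rm R},-i}$ by a vector of norm $O_P(1)$ that is independent of $X_i$. The inner product therefore changes by $o_P(1)$.

By Lemma 1, any two of the pairs $(R_i,\zeta_i)$ converge in law to independent copies of a pair $(\bar R,\bar\zeta)$. Given a uniform label $c$, this pair is standard bivariate Gaussian with correlation $\bar t_c/\sqrt{v_0}$. By exchangeability, the empirical law of the pairs has the same limit. In particular,
$$\mathbb E[\bar\zeta^2\mid\bar R]=1+\frac{\|\bar t\|^2}{Lv_0}(\bar R^2-1)=1+H(\bar R).\tag{19}$$

*Step 2: Removing the direction $u$.* Let $X'=X(I-uu^\top)$, and define
$$Y_i'=\langle X'_i,\beta^{(c_i)}\rangle+\bar t_{c_i}\zeta_i+\epsilon_i.$$
Form $A'$ and $R'$ from $(X',Y')$. Let $\mathcal G$ be generated by $B$, $X'$, the noise, the products $\bar t_{c_i}\zeta_i$, and the labels with classes 1 and 2 merged. Since $X'\beta^{(1)}=X'\beta^{(2)}$, the vector $R'$ is $\mathcal G$-measurable. Given $\mathcal G$, the $\zeta_i$ are independent and centered, and their largest variance is $O_P(\log p)$.

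By the Sherman–Morrison formula, for some $\lambda\in[0,\gamma/L]$,
$$AY-A'Y'=\sum_l(t_l-\bar t_l)A'\zeta^{[l]}-\frac\lambda p\,(\zeta^\top A'Y)\,A'\zeta,\qquad \zeta^{[l]}_i:=\zeta_i\mathbf 1\{c_i=l\}.$$
The entries of $A'\zeta^{[l]}$ are Gaussian with bounded variance, given $X'$ and the labels. So $\|A'\zeta^{[l]}\|_\infty=O_P(\sqrt{\log p})$. Conditioning on $\mathcal G$ and using $\|Y-Y'\|=O_P(1)$ gives $\zeta^\top A'Y=O_P(\sqrt{p\log p})$. Hence $\|R-R'\|_\infty\to0$.

Put $T_i=T(R'_i)$ and $\mathsf T=\mathrm{diag}(T_i)$. It follows that $\|D-X^\top\mathsf TX\|\to0$.

*Step 3: The spectral measures.* Fix $z$ with $\mathrm{Im}\,z>0$. Let $G=(z-X'^\top\mathsf TX')^{-1}$ and $h_p=\mathrm{Tr}\,G/p$. The Schur complement formula gives
$$u^\top(z-X^\top\mathsf TX)^{-1}u=\big(z-\zeta^\top M\zeta/p\big)^{-1},\qquad M=\mathsf T+\mathsf TX'GX'^\top\mathsf T.$$
The matrix $M$ is $\mathcal G$-measurable and has norm $O_P(1)$. Therefore $\zeta^\top M\zeta/p=\sum_i\zeta_i^2M_{ii}/p+o_P(1)$. By Sherman–Morrison,
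$$M_{ii}=\frac{T_i}{1-T_iq_i},\qquad zh_p=1+\frac1p\sum_iq_iM_{ii},\qquad q_i:=X_i'^\top\Big(z-\sum_{j\ne i}T_jX'_jX_j'^\top\Big)^{-1}X'_i.$$

Leaving out observation $i$ changes the vector of the other residuals by $(\gamma/L)R'_i\,A'^{-i}X'^{-i}X'_i$. Here $R'_i=O_P(1)$. Given $B$ and the other features, $A'^{-i}X'^{-i}X'_i$ has Gaussian entries of variance $O(1/p)$. So, up to $o_P(1)$ in operator norm, the matrix in $q_i$ is independent of $X'_i$ given $B$. Concentration of Gaussian quadratic forms gives $q_i=h_p+o_P(1)$. By exchangeability and boundedness, this also holds on average over $i$.

With probability tending to one, $h_p$ lies in a fixed compact subset of the lower half-plane. Write $T$ and $H$ for $T(\bar R)$ and $H(\bar R)$. By Step 1, every limit point of $h_p$ solves
$$z=\mathsf z(h):=\frac1h+\delta\,\mathbb E\frac T{1-Th}.$$
For any real random variable $T$, this equation has a unique solution $h(z)$ in the lower half-plane (Silverstein and Bai, 1995). Hence $h_p\to h(z)$. Perturbations of bounded rank do not affect the normalized trace in the limit. Using (19), we conclude that
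$$\frac1p\mathrm{Tr}(z-D)^{-1}\to h(z),\qquad u^\top(z-D)^{-1}u\to\frac{h(z)}{1-\varphi(h(z))},\tag{20}$$
where
$$\varphi(h)=\delta\,\mathbb E[HU_h],\qquad U_h=\frac{Th}{1-Th}=\frac{hH}{1+(1-h)H}.$$

*Step 4: An isolated atom at 1.* For $h\in(0,1)$, the variable $U_h$ has the sign of $H$. Since $H>-1$, we also have $|U_h|<|H|$ almost surely. The function $\varphi$ has positive derivative on $(0,1)$, and it increases from 0 to $\delta\,\mathbb EH^2=2\delta/w^2$. This limit exceeds 1 by (5). So $\varphi(h_*)=1$ for some $h_*\in(0,1)$.

Take expectations in the identity $U_h+(1-h)HU_h=hH$. Since $\mathbb EH=0$, we get $\delta\,\mathbb EU_{h_*}=h_*-1$. Consequently,
$$\mathsf z(h_*)=\frac{1+\delta\,\mathbb EU_{h_*}}{h_*}=1,\qquad h_*^2\,\mathsf z'(h_*)=\delta\,\mathbb EU_{h_*}^2-1<\varphi(h_*)-1=0.$$
Thus $\mathsf z$ has an analytic inverse near $z=1$. This inverse is real on the real axis and maps the upper half-plane to the lower one. By uniqueness, it equals $h(z)$.

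By Stieltjes inversion in (20), the limiting eigenvalue distribution has no mass near 1. The limiting spectral measure of $u$ has an isolated atom at 1, of mass
$$\varrho=h_*\,|\mathsf z'(h_*)|/\varphi'(h_*)>0.$$
For small $\varepsilon$, it follows that $\mathrm{rank}\,\Pi=o_P(p)$ and $\|\Pi u\|^2\to\varrho$. The same holds for every pair of signals. A quadratic form on $\mathbf 1^\perp$ is determined by its values at the vectors $e_l-e_{l'}$, so
$$P_0B^\top\Pi BP_0/p\to\varrho P_0.\tag{21}$$

*Step 5: The reserved observations.* Given $B$ and its label, each response is a centered Gaussian variable with variance $(\gamma+\nu)/L+o_P(1)$. At the limiting variance, $\mathbb EJ=0$ and $\mathbb EJ''=1$. Stein's lemma therefore gives $\|\mathbb E[W\mid B]-BB^\top/p\|\to0$. Also, $\mathbb E[\bar b\mid B]=B\mathbf 1/L$.

Given $B$, the reserved observations are independent of $\Pi$. Since $J$ is bounded, Bernstein's inequality and a net on the range of $\Pi$ give
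$$\|\Pi(W-\mathbb E[W\mid B])\Pi\|=O_P\big(\sqrt{\mathrm{rank}\,\Pi/p}\big)=o_P(1).$$
A second-moment bound gives $\|\Pi(\bar b-B\mathbf 1/L)\|^2=O_P(\mathrm{rank}\,\Pi)=o_P(p)$. So the matrix in step 4 of Algorithm 1 equals $\Pi BP_0B^\top\Pi/p+o_P(1)$. By (21), its top eigenvalue tends to $\varrho$. Its top eigenvector then lies in the range of $\Pi$ and satisfies $\|P_0B^\top\hat u\|^2/p\to\varrho$.

**Proof of part 2.** Almost surely, any $p$ features are linearly independent. Take $p+1$ observations whose labels are not all equal. Their features satisfy a relation $\sum_i\lambda_iX_i=0$ in which every $\lambda_i$ is nonzero. If one vector fits all these observations, then
$$0=\sum_i\lambda_iY_i=\sum_l\Big\langle\sum_{i:c_i=l}\lambda_iX_i,\ \beta^{(l)}\Big\rangle.$$
Given the features and labels, this is a nonzero linear equation in $B$, so it holds with probability zero. Hence a vector that fits $p+1$ observations fits observations with a common label, and it equals that signal. Conversely, when $\delta>L$, every signal has at least $p+1$ observations with probability tending to one. $\square$

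## Appendix A. Ridge Asymptotics

Let $\Omega=(X^\top X+(\nu/\gamma)I)^{-1}$ and $A=L(\gamma XX^\top+\nu I)^{-1}$, so that $\hat\beta^{\rm R}=(\gamma/L)X^\top AY$. By the Marchenko–Pastur law, $\mathrm{Tr}\,\Omega/p\to\lambda$, where
$$\frac1\lambda=\frac\nu\gamma+\frac\delta{1+\lambda}.$$
Comparison with (2) shows that $v_0=\nu(1+\lambda)/L$. Block inversion gives $1/A_{ii}=(\nu/L)(1+X_i^\top\Omega^{-i}X_i)\to v_0$.

We work on the event that $\|X\|$ is bounded. Given $X$ and the labels, $\|\hat\beta^{\rm R}\|^2$ and $\langle\hat\beta^{\rm R},\beta^{(l)}\rangle$ are Gaussian quadratic forms with bounded operator norm. They are therefore within $O_P(\sqrt p)$ of their conditional means.

Changing one label alters $\mathrm{Cov}(Y)$ and $\mathrm{Cov}(Y,\beta^{(l)})$ by matrices of rank at most two and bounded norm. So it alters these means by $O(1)$. By the Efron–Stein inequality, we may average over the labels as well. We have
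$$\mathbb E[YY^\top\mid X]=\frac\gamma LXX^\top+\theta\,\mathrm{diag}(\|X_i\|^2)+\sigma^2I=A^{-1}+o_P(1),\qquad \mathbb E[Y\beta^{(l)\top}\mid X]=\frac\gamma LX.$$
Both forms, divided by $p$, thus converge to the limit of $(\gamma/L)^2\,\mathrm{Tr}(X^\top AX)/p$, which is $(\gamma-\nu\lambda)/L$. Since $\|\beta^{(l)}\|^2/p\to\gamma/L+\theta$, the error converges to $\theta+\nu\lambda/L=v_0-\sigma^2$. This proves Lemma 1. $\square$
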